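# Sharp High-Dimensional Bounds on the Number of Hybrid Jumps for a Switched Integrator Visiting a Grid

Claude

*Autonomous unpublished manuscript*

***Abstract*— Numerical methods for switched systems can handle many waypoints and charge for each hybrid jump, but their guarantees are local and do not say how many jumps are unavoidable. We study this question for a $d$-dimensional integrator that moves along one axis per mode and must visit every point of a grid of side $k$. As $k\to\infty$, the least number of mode changes is asymptotic to $r_dk^{d-1}$ if the input may change sign within a mode, and to $c_dk^{d-1}$ if it may not. Using lower bounds and matching constructions, we prove that $r_d=1+\frac1{2d^2}+O(d^{-15/7})$ and $c_d=1+\frac1d+\frac1{2d^2}+O(d^{-12/5})$ as $d\to\infty$. For $c_d$, published bounds placed the coefficient of $d^{-2}$ between $0$ and $1$, and the value $1$ had been conjectured. The results also show how many mode changes any method can save over a raster scan, whose visiting order mode insertion cannot alter.**

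## I. Introduction

Mode insertion methods improve the control of a switched system by alternately optimizing its switching times and adding a mode to its schedule [1]. Gonzalez et al. extended this approach to costs with several waypoint objectives and a penalty on the number of hybrid jumps [6]. Both of their examples are built from a continuous system by letting one input vary at a time.

Their algorithm is local, and it keeps the order in which the waypoints are visited. To see how far it could be improved, one must know how few jumps suffice when all orders are allowed. We study this number for the simplest system built in their way, an integrator, with waypoints on a grid.

When a reversal of direction counts as a jump, the task is to cover a grid by an axis-parallel path with few links. Kranakis et al. conjectured that, for $d\ge3$, the leading constant is $c_d=d/(d-1)$ [7]. After work of Collins and Moret [3], Bereg et al. confirmed this constant for $d=3,4$ [2]. For general $d$ they obtained the best published bounds known to us,

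$$1+\frac1d\le c_d\le\frac d{d-1}=1+\frac1d+\frac1{d^2}+O(d^{-3}).$$

A switched system can also have modes whose input takes both signs, such as the *Turn* mode of the needle in [6]. A reversal is then free, and one mode can sweep an entire line. We know of no earlier study of the resulting constant $r_d$. Counting points and using [2] gives $1\le r_d\le d/(d-1)$. The closest work is that of Dumitrescu and Tóth, who cover grids by trees of segments [4]. Paths with arbitrary directions are treated in [8].

In this paper we determine both constants through order $d^{-2}$:

$$r_d=1+\frac1{2d^2}+O(d^{-15/7}),\qquad c_d=1+\frac1d+\frac1{2d^2}+O(d^{-12/5}).$$

Thus two-sided inputs lower the overhead above the counting bound from order $1/d$ to order $1/d^2$. For one-sided inputs, the second coefficient lies halfway between the two bounds of [2]. Our lower bounds are explicit, and the one for $c_d$ improves on [2] for every $d\ge5$. The constructions require large $d$.

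Section II reduces the control problems to covering problems. Sections III and IV treat two-sided and one-sided inputs. Section V applies the results to the problem and the algorithm of [6], and Section VI concludes.

## II. Problem Formulation

Let $d\ge2$ and write $[k]=\{1,\dots,k\}$. We consider two switched systems on $\mathbb R^d$.

- The **two-sided system** has $d$ modes, $f_q(x,u)=ue_q$, with $u\in[-1,1]$.
- The **one-sided system** has $2d$ modes, $f_{\pm q}(x,u)=\pm ue_q$, with $u\in[0,1]$.

A **run** is a maximal block of equal consecutive entries in the mode sequence. The number of mode changes is one less than the number of runs.

**Grid Visiting Problem:** *Minimize the number of runs over all trajectories, from any initial state, that pass through every point of $[k]^d$.*

Denote the minimum by $N^{\pm}_d(k)$ for the two-sided system and by $N^+_d(k)$ for the one-sided system. Both are nondecreasing in $k$. Any two states can be joined by at most $d$ runs.

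Trajectories can be **rounded**. Send each coordinate to a nearest element of $[k]$, breaking ties downward. This map is nondecreasing in each coordinate. It takes a run into an axis-parallel grid line, in monotone order if the input is one-sided. We obtain a trajectory with no more runs, each beginning and ending at a grid point. It visits every grid point that the original approached to within less than $1/2$ in the maximum norm.

A **line** of $[M]^d$ is obtained by fixing all coordinates but one, and a **plane** by fixing all but two. A **cross** is the union of two intersecting lines with different directions. A **hook** with corner $v\in[M]^d$ and directions $i\ne l$ is the set

$$\big(\{v+se_i:s\ge0\}\cup\{v+se_l:s\ge0\}\big)\cap[M]^d.$$

Every line lies in a cross and in a hook. Let $X_d(M)$ and $H_d(M)$ be the least numbers of crosses and of hooks that cover $[M]^d$.

**Proposition 1:** *The limits $r_d=\lim_k N_d^\pm(k)/k^{d-1}$ and $c_d=\lim_k N_d^+(k)/k^{d-1}$ exist, and*

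$$r_d=\lim_M\frac{2X_d(M)}{M^{d-1}}=\inf_M\frac{2X_d(M)}{M^{d-1}},\qquad c_d=\lim_M\frac{2H_d(M)}{M^{d-1}}=\inf_M\frac{2H_d(M)}{M^{d-1}}.$$

*Proof.* Two consecutive runs of a rounded two-sided trajectory lie in a cross. Hence $2X_d(M)\le N_d^\pm(M)+1$.

Conversely, replace each element of $[M]$ by a block of $R$ consecutive integers. A cross becomes $R^{d-2}$ planar pieces, each with $R$ lines in each of two directions. Sweeping these lines in alternating directions takes $2R$ runs. Joining the pieces gives

$$N_d^\pm(MR)\le X_d(M)R^{d-2}(2R+d).$$

Letting $R\to\infty$ and using monotonicity, we get $\limsup_k N_d^\pm(k)/k^{d-1}\le2X_d(M)/M^{d-1}$ for every $M$. Together with the first inequality, this proves the claims about $r_d$.

For $c_d$, identify each of the $2^d$ central orthants of $[2M]^d$ with $[M]^d$ through the depths $y_i=\min(x_i,2M+1-x_i)$. Take a rounded one-sided trajectory. At each endpoint of a run, place a hook in that point's orthant whose directions include the axes of the runs meeting there. A grid point on a run belongs to the hook at the endpoint on its outer side. Thus $2^dH_d(M)\le N_d^+(2M)+1$.

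Conversely, enlarge a hook by the factor $R$ and reflect it into all orthants. It becomes $(2R)^{d-2}$ planar pieces. Each consists of the outer $R$ rings of a rectangle and is covered by a spiral with $4R$ runs. Therefore

$$N_d^+(2MR)\le H_d(M)(2R)^{d-2}(4R+d),$$

and we conclude as before. □

## III. Two-Sided Inputs

Crosses in a common plane necessarily overlap. We first measure this loss, and then construct a cover that loses almost nothing else.

### A. Lower Bound

**Proposition 2:** *With $D=d(d-1)$,*

$$r_d\ge D\Big(1-\sqrt{1-2/D}\Big)\ge1+\frac1{2d(d-1)}.$$

*Proof.* There are $\frac D2M^{d-2}$ planes. Any $a$ crosses in one plane cover at most $M^2-(M-a)_+^2$ points, and this expression is concave in $a$. For $t=2X_d(M)/M^{d-1}$, Jensen's inequality gives

$$1\le\frac D2\big(1-(1-t/D)_+^2\big).$$

Solving for $t$ gives the first bound. The second follows from $1-\sqrt{1-z}\ge z/2+z^2/8$. □

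### B. Construction

Let $d$ be large, $\lambda=\lfloor d^{1/7}\rfloor$, and $p=\lambda/d$. Implied constants in this section are absolute.

Crosses do not depend on the ordering of $[M]$, so we may rename the values of each coordinate. Coordinate $j$ has one **active** value for each choice of

- a *pointer* $\pi_j\in[d]\setminus\{j\}$,
- a *color* in $\mathbb Z_7$,
- a *tag* in $[d^5]$,
- a *die* in $\mathbb Z_{d!}$.

Add a set of **blank** values, common to all coordinates, so that a fraction $p$ of all $M$ values is active. This is possible because $\lambda$ divides $d!$. At a point $x$, we call a coordinate active or blank according to its value.

Color $a$ **beats** color $b$ if $a-b\in\{1,2,4\}$. This relation is asymmetric. Every nonzero residue is a difference of two elements of $\{1,2,4\}$, so any two colors are beaten by a common color. This is the classical tournament for Schütte's problem [5].

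An active coordinate $j$ is **admissible** at $x$ if:

1. coordinate $\pi_j$ is blank;
2. no other active coordinate points to $j$ or to $\pi_j$;
3. the color of $j$ beats that of every active coordinate that points to an active coordinate;
4. no other active coordinate has the tag of $j$.

Let $A(x)$ be the number of admissible coordinates. If $A(x)\ge1$, number them $0,\dots,A(x)-1$ by increasing tag. The **pivot** of $x$ is the one whose number is congruent modulo $A(x)$ to the sum of the dice of all active coordinates. This is the usual modular way of drawing lots. If the pivot is $j$, let $\ell(x)$ be the line through $x$ in direction $\pi_j$.

**Line Selection Scheme**

*Stage $s$, for $s=0,\dots,d$:* Select $\ell(x)$ for every $x$ that has exactly $s$ active coordinates, has $A(x)\ge1$, and lies on no line selected at an earlier stage.

The selected lines cover every point with $A(x)\ge1$.

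The scheme has two symmetries. It commutes with permutations of the coordinates, provided the pointers are renamed accordingly. It also commutes with permutations of the blank values of any one coordinate. By the second symmetry, a selected line in direction $i$ is selected by all of its points at which $i$ is blank. These points share a pivot, which we call the pivot of the line.

### C. Analysis

Write $x^i$ for $x$ with coordinate $i$ made blank, and $x^{ij}=(x^i)^j$. Let $E_{ij}$ be the set of points $x$ such that $i$ and $j$ are active and point to each other, $j$ is the pivot of $x^i$, and $i$ is the pivot of $x^j$.

**Proposition 3:** *The selected lines can be paired into crosses. Each point lies on at most two selected lines, and on at most one unless it belongs to some $E_{ij}$.*

*Proof.* Suppose $x$ selects a line with direction $i$ and pivot $j$. Transposing $i$ and $j$ maps it to a selected line with direction $j$ and pivot $i$. By condition 2, the transposition changes no coordinate of $x$ outside $\{i,j\}$. The two lines therefore lie in one plane and meet. This correspondence is an involution, so it is the required pairing.

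Now fix any $x$, with $s$ active coordinates. A selected line through $x$ in an active direction was selected at stage $s-1$. A selected line through $x$ in a blank direction must be $\ell(x)$, and in that case $x$ lies on no earlier line. So if $x$ lies on two selected lines, their directions $i\ne i'$ are both active.

Let $j$ and $j'$ be the pivots of these lines. Then $\pi_j=i$ and $\pi_{j'}=i'$. Suppose $j'\ne i$ and $j\ne i'$. Condition 3 at $x^i$ says that the color of $j$ beats that of $j'$, and condition 3 at $x^{i'}$ says the reverse. This is impossible.

By symmetry we may therefore assume $j'=i$. Since $j$ points to $i$, condition 2 at $x^{i'}$ forces $j$ to be blank there, so $j=i'$. Hence $x\in E_{ij}$. The second line is determined by the first, so there is no third. □

**Proposition 4:** *For a uniformly random point $x$,*

$$\Pr[A(x)=0]=O(\lambda^6/d^3),\qquad \sum_{i<j}\Pr[E_{ij}]\le\frac{1+O(1/\lambda)}{2d(d-1)}.$$

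*Proof.* Let $z$ be either $x$ or $x^{ij}$. Its number $s$ of active coordinates is binomial, with $d$ or $d-2$ trials and success probability $p$. Two tags coincide with probability at most $d^{-3}$.

Given the active set, reveal the pointers one at a time. Call a pointer *defective* if its target is active or is the target of an earlier pointer. Each is defective with conditional probability at most $2s/(d-1)$. Since $\mathbb Es^2=O(\lambda^2)$ and $\mathbb Es^6=O(\lambda^6)$, there is a defective pointer with probability $O(\lambda^2/d)$, and there are at least three with probability $O(\lambda^6/d^3)$.

Suppose the tags are distinct. If no pointer is defective, then $A(z)=s$. If at most two are defective, then at least $s-4$ active coordinates satisfy conditions 1, 2 and 4, and condition 3 refers to at most two other coordinates. Given the colors of the latter, each of the former satisfies condition 3 independently with probability at least $1/7$. Chernoff's bound, applied to $s$ and to these trials, has failure probability $e^{-\Omega(\lambda)}$ and yields

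$$\Pr[A(z)\ne s]=O(\lambda^2/d),\qquad \Pr[A(z)<\lambda/20]=O(\lambda^6/d^3).\tag{1}$$

This proves the first assertion.

For $z=x^{ij}$, use

$$\frac1{(s+1)^2}\le\frac1{(s+1)(s+2)}+\frac3{(s+1)(s+2)(s+3)}.$$

By the binomial theorem, the right side has expectation at most

$$\frac1{(d-1)dp^2}+\frac3{(d-1)d(d+1)p^3}=\frac{1+O(1/\lambda)}{\lambda^2}.$$

Combining this with (1),

$$\mathbb E\frac1{(A(x^{ij})+1)^2}\le\mathbb E\frac1{(s+1)^2}+\frac{400}{\lambda^2}\,O\Big(\frac{\lambda^2}d\Big)+O\Big(\frac{\lambda^6}{d^3}\Big)\le\frac{1+O(1/\lambda)}{\lambda^2}.\tag{2}$$

Independently of $x^{ij}$, the coordinates $i$ and $j$ are active and point to each other with probability $p^2/(d-1)^2$. On this event, condition on everything except their two dice.

For $E_{ij}$ to occur, $j$ must be admissible at $x^i$ and $i$ must be admissible at $x^j$. By conditions 1, 2 and 4, neither then affects the admissibility of another coordinate. So $A(x^i)=A(x^j)=A(x^{ij})+1$. The die of $j$ makes the pivot of $x^i$ uniform, and the die of $i$ independently does the same for $x^j$. Consequently,

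$$\Pr[E_{ij}]\le\frac{p^2}{(d-1)^2}\,\mathbb E\frac1{(A(x^{ij})+1)^2}.$$

Apply (2) and sum over the $d(d-1)/2$ pairs. □

**Theorem 1:** *For the two-sided system, as $d\to\infty$,*

$$r_d=1+\frac1{2d^2}+O(d^{-15/7}).$$

*Proof.* The lower bound is Proposition 2. By Proposition 3 and a count of incidences, there are at most $M^{d-1}\big(1+\sum_{i<j}\Pr[E_{ij}]\big)$ selected lines. They form half as many crosses.

It remains to cover the points with $A(x)=0$. For each one that has a blank coordinate, take the line through it in its first blank direction. Each such line arises from $(1-p)M$ of these points, so there are at most $M^{d-1}\Pr[A(x)=0]/(1-p)$ of them. Points with no blank coordinate lie on $(pM)^{d-1}$ lines. Give every extra line its own cross.

Propositions 1 and 4 now give

$$r_d\le1+\frac{1+O(1/\lambda)}{2d(d-1)}+O(\lambda^6/d^3).$$

Both error terms are $O(d^{-15/7})$. □

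## IV. One-Sided Inputs

A one-sided run must stop where the next begins. The two depths at which a hook turns therefore matter, and both bounds depend on how these depths are paired. Implied constants in estimates involving $M$ or $h$ may depend on the dimension.

### A. Lower Bound

We use the standard weighting method for covering problems.

**Proposition 5:** *For every $d\ge3$,*

$$c_d\ge1+\frac1{d+1}+\frac3{2(d+1)(d+2)}.$$

*The right side exceeds $1+1/d$ when $d\ge5$.*

*Proof.* Give a point of $[0,1]^d$ whose two smallest coordinates are $a\le b$ the weight

$$F(a,b)=1+a+ab-b^2/4.$$

On this domain, $\frac34\le F\le1+a+a^2$ and $\partial F/\partial b\le\frac12$.

Consider a continuous hook. Let $\alpha\le\beta$ be the coordinates of its corner in its two directions, and let $\zeta$ be the least remaining coordinate. We show that the integral $\Phi$ of the weight along the hook is at most $2$.

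*Case $\beta\le\zeta$.* Here

$$\Phi=\int_\alpha^\beta F(y,\beta)\,dy+\int_\beta^\zeta\big(F(\alpha,y)+F(\beta,y)\big)dy+(1-\zeta)\big(F(\alpha,\zeta)+F(\beta,\zeta)\big).$$

With $\Delta=\zeta-\alpha-\beta$, integration gives

$$\Phi=2-\frac{\Delta^2}2+\frac{\zeta^2\Delta}2-\frac{\zeta^3}6-\frac{\beta^3}{12}-\frac{\alpha\beta^2}4-\frac{\alpha^2\beta}2\le2+\frac{\zeta^4}8-\frac{\zeta^3}6\le2.$$

*Case $\alpha\le\zeta\le\beta$.* Start from the hook with $\zeta$ in place of $\beta$, to which the first case applies, and raise that coordinate to $\beta$. One arm is shortened and loses at least $\frac34(\beta-\zeta)$. Along the other arm, $a$ is unchanged and $b$ rises by at most $\beta-\zeta$. That arm gains at most $\frac12(\beta-\zeta)$.

*Case $\zeta\le\alpha$.* Now $a=\zeta$ on the whole hook, so $\Phi\le2(1-\zeta)(1+\zeta+\zeta^2)\le2$.

Give $y\in[M]^d$ the weight of $y/M$. The weight is Lipschitz, so a discrete hook weighs at most $2M+O(1)$, while the grid weighs $M^d\,\mathbb EF+O(M^{d-1})$. The expectation is over a uniform point of $[0,1]^d$. Proposition 1 gives $c_d\ge\mathbb EF$. Finally,

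$$\mathbb Ea=\frac1{d+1},\qquad\mathbb E[ab]=\frac3{(d+1)(d+2)},\qquad\mathbb Eb^2=\frac6{(d+1)(d+2)}.$$

The comparison with $1+1/d$ reduces to $3d>2(d+2)$. □

### B. Covering a Shell

Let $M$ be large and even, $1\le h\le M$, and $\delta=h/M$. The **shell** of thickness $h$ in $[M]^m$ is the set $\{y:\min_i y_i\le h\}$. Index its coordinates by $\mathbb Z_m$. The **cost** of a family of $H$ hooks is $2H/M^{m-1}$. Put

$$s_m(\delta)=\frac m{m-1}\big(1-(1-\delta)^{m-1}\big).$$

The next proposition is a shell version of the upper bound of [2].

**Proposition 6:** *For $m\ge3$, the shell has a cover of cost at most $s_m(\delta)+O(1/M)$.*

*Proof.* For each $i$ and each odd $\alpha\le h$, take all hooks with directions $i,i+1$ whose corner has $y_i=\alpha$, $y_{i+1}=\alpha+1$, and all other coordinates at least $\alpha$. They cover every point of the shell whose minimum is attained once. Their number is $m\sum_\alpha(M-\alpha+1)^{m-2}$, which has the stated cost. The points with two equal coordinates lie on $O(M^{m-2})$ lines, taken in a third direction. □

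These hooks turn at two nearly equal depths. It is better to pair depths whose sum is nearly $h$, provided the other hooks can then be arranged with almost no overlap.

**Proposition 7:** *Let $m>729$ be prime and let $\kappa=\frac m{12}\big(1-(m-1)^{-2}\big)$. The shell has a cover of cost at most*

$$s_m(\delta)-\kappa\delta^3+m^4\delta^4+O(1/M).$$

*Proof.* If $\delta>1/2$, use $M^{m-1}$ parallel lines, at cost $2$. Otherwise put $K=m-1$. Enlarging $h$ by less than $2K$ changes the bound by $O(1/M)$, so assume $h=KB$ with $B$ even. Divide $[h]$ into $K$ consecutive blocks of length $B$.

A **type** of size $n$ assigns depths in $[h]$ to $n$ coordinates. Its **cell** consists of the points that have these depths and whose other coordinates exceed $h$. The cells of the nonempty types partition the shell. Write $\tau+(i,\alpha)$ for the extension of $\tau$ that gives a new coordinate $i$ the depth $\alpha$.

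A **couple** consists of two types $\tau+(i,\alpha)$ and $\tau+(l,\beta)$ of size $n$, with $i\ne l$. We associate with it the $(M-h)^{m-n-1}$ hooks with directions $i,l$ and corner in the cell of $\tau+(i,\alpha)+(l,\beta)$. They cover the cells of both types. They also cover the cells of the types

$$\tau+(i,\alpha)+(l,y)\quad(\beta\le y\le h),\qquad \tau+(i,y)+(l,\beta)\quad(\alpha\le y\le h),$$

which form the **shadow** of the couple. We choose couples of sizes one, two and three.

*Step 1: size one.* For $i\in\mathbb Z_m$, $a\in[K/2]$ and $t\in[B]$, couple $(i,\alpha)$ with $(i+a,\beta)$, where

$$\alpha=(a-1)B+t,\qquad\beta=(K-a)B+t.$$

Each of the $mh$ types of size one is used once.

An unordered pair of coordinates arises from exactly one $(i,a)$. The $B$ shadows belonging to that pair are disjoint, and their union is described by

$$1\le\min\big(y_i-(a-1)B,\ y_{i+a}-(K-a)B\big)\le B.$$

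Call a type of size two **open** if it lies in no shadow. For given coordinates, this depends only on the blocks containing the two depths.

Define the **height** of a type to be $h$ minus its least depth. One shadow contains $2h-\alpha-\beta+1$ types. Since $\alpha<\beta$, their heights sum to

$$(h-\alpha)(h-\beta)+\int_\alpha^\beta(h-y)\,dy+(h-\beta)^2+O(h)=\tfrac12(2h-\alpha-\beta)^2+O(h).$$

Here $2h-\alpha-\beta=h+B-2t$. Averaging over $t$, the shadows contain $mh^2/2$ types in all, with total height

$$mh^3\Big(\frac14+\frac1{12K^2}\Big)+O(h^2).$$

The total height of all types of size two is $m(m-1)h^3/3+O(h^2)$. Hence there are $m(m-2)h^2/2$ open types, and their total height is

$$\Big(\frac{m(m-2)}3+\kappa\Big)h^3+O(h^2).\tag{3}$$

*Step 2: size two.* Fix $(j,\gamma)$ and an odd $\alpha\le\gamma-2$. Let $I$ be the set of $i\ne j$ for which $(j,\gamma)+(i,\alpha)$ is open. As $B$ is even, replacing $\alpha$ by $\alpha+1$ gives the same set.

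At most two indices $i\ne j$ are missing from $I$. Indeed, if $i$ is missing, then either the partner of $(i,\alpha)$ in Step 1 has coordinate $j$, or the partner of $(j,\gamma)$ has coordinate $i$. Each alternative determines $i$.

Let $T$ be the first-return map to $I$ of the permutation $i\mapsto j+3(i-j)$. Then $T$ permutes $I$, and $T(i)-j=3^\nu(i-j)$ for some $\nu\in\{1,2,3\}$. In particular $T(i)\ne i$. For each $i\in I$, couple

$$(j,\gamma)+(i,\alpha)\quad\text{with}\quad(j,\gamma)+(T(i),\alpha+1).$$

This uses each open type once, apart from $O(h)$ types whose two depths differ by at most one.

Consider a coupled type $(j,\gamma)+(i,\alpha)$ with $\alpha<\gamma$, where $\alpha$ now has either parity. Let $l$ be the coordinate that replaces $i$ in its partner. Then

$$l-j=3^\nu(i-j),\qquad1\le|\nu|\le3,\tag{4}$$

and the sign of $\nu$ is determined by the parity of $\alpha$. The shadow contains the $h-\alpha$ types $(j,\gamma)+(i,\alpha)+(l,y)$ with $y>\alpha$. We say that the coupled type **serves** them.

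No type is served twice. The only other type that could serve $(j,\gamma)+(i,\alpha)+(l,y)$ is $(l,y)+(i,\alpha)$. This would require $j-l=3^{\nu'}(i-l)$, with $\nu'$ of the same sign as $\nu$. Together with (4), it implies $3^{-\nu}+3^{-\nu'}\equiv1\pmod m$. So $3^{|\nu|}+3^{|\nu'|}$ is congruent to $1$ or to $3^{|\nu|+|\nu'|}$. All these integers lie in $[1,729]$. The first is even and the other two are odd, which contradicts $m>729$.

Each coupled type serves as many types as its height. The number of served types is therefore given by (3). Subtracting from $\binom m3h^3$, the number of unserved types of size three is

$$\Big(\frac{m(m-2)(m-3)}6-\kappa\Big)h^3+O(h^2).\tag{5}$$

*Step 3: size three.* Fix $\tau=(j,\gamma)+(l,\gamma')$ and consider its unserved extensions $\tau+(i,\alpha)$ with $\alpha<\min(\gamma,\gamma')$. For each $\alpha$, relation (4) and its version with $j$ and $l$ exchanged show that at most six indices $i$ give a served type. At least $m-8$ give an unserved type.

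Thus no index $i$ accounts for more than half of these extensions. They can consequently be paired, with different indices in each pair, leaving at most one over. Each pair is a couple.

Doing this for every $\tau$ couples all but $O(h^2)$ unserved types, each at most once. The exceptions include the types whose least depth is attained more than once.

*Step 4: completion.* The cell of a leftover type of size $n$ is covered by at most $M^{m-n-1}$ lines. The leftovers of Steps 2 and 3 therefore cost $O(1/M)$. Points with at least four coordinates in $[h]$ are covered by at most $\binom m4h^4M^{m-5}$ lines. Using (5), the total cost is at most

$$\begin{aligned}&m\delta(1-\delta)^{m-2}+\frac{m(m-2)}2\delta^2(1-\delta)^{m-3}\\&\qquad+\Big(\frac{m(m-2)(m-3)}6-\kappa\Big)\delta^3(1-\delta)^{m-4}+2\binom m4\delta^4+O(1/M).\end{aligned}$$

With $\kappa$ omitted, the first three terms are the first three terms of

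$$s_m(\delta)=\frac m{m-1}\sum_{n\ge1}\binom{m-1}n\delta^n(1-\delta)^{m-1-n}.$$

The claim follows from $(1-\delta)^{m-4}\ge1-m\delta$ and $\kappa m+2\binom m4\le m^4$. □

**Theorem 2:** *For the one-sided system, as $d\to\infty$,*

$$c_d=1+\frac1d+\frac1{2d^2}+O(d^{-12/5}).$$

*Proof.* Proposition 5 gives the lower bound, with error $O(d^{-3})$.

For the upper bound, let $d$ be large. By Bertrand's postulate there is a prime $m\in[d^{1/5},2d^{1/5}]$. Split the coordinates into $g$ groups of size $m$ and one further group of size between $3$ and $m+2$.

For each group and each setting of the coordinates outside it, let $h$ be the least outside coordinate, and cover the shell of thickness $h$ in that slice. Use Proposition 7 for the first $g$ groups and Proposition 6 for the last. Every point of $[M]^d$ is covered through a group that contains one of its least coordinates.

Let $M\to\infty$ with $d$ fixed. For a group of size $n$, the distribution of $\delta$ over the slices tends to that of the minimum of $d-n$ independent uniform variables. In this limit $\mathbb E(1-\delta)^{n-1}=(d-n)/(d-1)$, so $\mathbb Es_n(\delta)=n/(d-1)$. For $n=m$ we also have

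$$\mathbb E\delta^3\ge\frac6{d^3},\qquad\mathbb E\delta^4\le\frac{24}{(d-m)^4}.$$

Summing over the groups and applying Proposition 1 gives

$$c_d\le\frac d{d-1}-\frac{gm}{2d^3}\big(1-(m-1)^{-2}\big)+\frac{24gm^4}{(d-m)^4}.$$

Since $d-m-2\le gm\le d$, the right side equals

$$1+\frac1d+\frac1{2d^2}+O\Big(\frac1{m^2d^2}+\frac{m^3}{d^3}\Big),$$

with an absolute implied constant. The error is $O(d^{-12/5})$. □

## V. Examples

We now return to the formulation of [6]. Its cost is $\widetilde J=J+C\cdot\#\sigma$, where $C>0$ and $\#\sigma$ is the length of the mode sequence. The term $J$ consists of a running cost and objectives $\phi_i$. The $i$th objective is evaluated at the time $\mu_{w(i)}$ when entry $w(i)$ of the sequence ends. Let $N$ stand for $N^\pm_d(k)$ or $N^+_d(k)$, according to the system.

### A. The Optimal Penalized Cost

For each $v\in[k]^d$, add a state $z_v$ with $\dot z_v=G(x-v)$ and $z_v(0)=0$. Here $G\ge0$ is smooth, is supported in $(-\frac12,\frac12)^d$, and has $G(0)=1$.

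Take the objectives $\phi_v=\Lambda\chi(z_v)$ with $\Lambda>C(N+d)$. Here $\chi\ge0$ is smooth, is supported in $(-1,1)$, and has $\chi(0)=1$. There is no running cost and no state constraint. Assumptions 1 and 2 of [6] hold.

**Proposition 8:** *For every initial position, $CN\le\inf\widetilde J\le C(N+d)$.*

*Proof.* Move to the start of an optimal visiting trajectory and follow it, resting with $u=0$ for one time unit at each waypoint. Assign all objectives to the last entry. Then $J=0$ and $\#\sigma\le N+d$.

Conversely, if $\widetilde J<\Lambda$, then every $z_v$ becomes positive. The trajectory comes within less than $1/2$ of every waypoint, and rounding gives $\#\sigma\ge N$. □

Theorems 1 and 2 thus describe the best cost that any algorithm can reach on these instances.

### B. The Raster Scan

Suppose instead that each waypoint has its own position objective, as in the examples of [6]. A **raster order** lists the lines in direction $1$ one after another, finishing each before starting the next. The usual back-and-forth scan follows such an order with $2k^{d-1}-1$ runs.

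**Proposition 9:** *Let $k\ge2$, and start Algorithm 1 of [6] with $w$ strictly increasing along a raster order. Every iterate that meets each waypoint at its assigned time has at least $2k^{d-1}-1$ runs.*

*Proof.* Stage 1 of the algorithm leaves $w$ fixed. By Equation (18) of [6], an insertion at time $\hat t$ adds a common positive integer to those $w(i)$ with $\mu_{w(i)}\ge\hat t$. Hence $w$ remains strictly increasing.

A mode along axis $1$ must act between the first two waypoints of each line. A mode along another axis must act between consecutive lines. These requirements alternate in time and give $2k^{d-1}-1$ distinct runs. □

A method that is free to reorder the objectives can do better. As $k\to\infty$, the largest factor by which it can reduce the number of runs of the scan tends to

$$\frac2{r_d}=2-\frac1{d^2}+O(d^{-15/7})\qquad\text{or}\qquad\frac2{c_d}=2-\frac2d+\frac1{d^2}+O(d^{-12/5}),$$

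for two-sided and one-sided inputs respectively.

## VI. Conclusion

For a switched integrator visiting a large grid, we have determined the least number of mode changes through second order in $1/d$. The constants for the two kinds of input differ by $1/d+o(d^{-2})$. These bounds limit what any refinement of the waypoint and jump-penalty method of [6] can achieve on this problem. The constructions are asymptotic and are not intended as practical planners. They do not give the exact values of $r_d$ for $d\ge3$ or of $c_d$ for $d\ge5$.

## References

[1] H. Axelsson, Y. Wardi, M. Egerstedt, and E. Verriest. Gradient descent approach to optimal mode scheduling in hybrid dynamical systems. *Journal of Optimization Theory and Applications*, 136(2):167–186, 2008.

[2] S. Bereg, P. Bose, A. Dumitrescu, F. Hurtado, and P. Valtr. Traversing a set of points with a minimum number of turns. *Discrete & Computational Geometry*, 41(4):513–532, 2009.

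[3] M. J. Collins and B. M. E. Moret. Improved lower bounds for the link length of rectilinear spanning paths in grids. *Information Processing Letters*, 68(6):317–319, 1998.

[4] A. Dumitrescu and C. D. Tóth. Covering grids by trees. In *Proceedings of the Canadian Conference on Computational Geometry*, 2014.

[5] P. Erdős. On a problem in graph theory. *The Mathematical Gazette*, 47:220–223, 1963.

[6] H. Gonzalez, R. Vasudevan, M. Kamgarpour, S. S. Sastry, R. Bajcsy, and C. Tomlin. A numerical method for the optimal control of switched systems. In *Proceedings of the 49th IEEE Conference on Decision and Control*, 2010.

[7] E. Kranakis, D. Krizanc, and L. Meertens. Link length of rectilinear Hamiltonian tours in grids. *Ars Combinatoria*, 38:177–192, 1994.

[8] A. R. Pessolano and M. Ripà. Covering hypercubic grids by polygonal trails: capacity bounds and the optimum for $P(4,3)$. arXiv:2611.28108, 2026.
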